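# Nested Elimination as a Gambler's Ruin: A Short Proof of Its Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of identifying the most preferred item from the choices that customers make in adaptively selected display sets. Yang and Feng proved that their Nested Elimination (NE) algorithm errs with probability at most $\delta$ and uses at most $\log(1/\delta)/I^{\mathrm N}(f)+C_f$ samples in expectation. We give a short, self-contained proof of this theorem, with the same threshold and the same hardness quantity. We show that NE is exactly a multi-player gambler's ruin game. Wald's identity, applied to each player's total loss, then replaces the stage-by-stage analysis and also shows that the bound is tight up to an additive constant. The method extends to their ranking algorithm, Nested Partition (NP). There we recover a bounded residual for instances without ties, and show that a tie can produce a residual of order $\sqrt{\log(1/\delta)}$.

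## 1. Introduction

A company that must pick one of several prototypes can learn which is best by showing subsets of them to customers and recording their choices. Responses are costly, so the company wants to reach a prescribed confidence with as few as possible. Feng et al. (2022) formulated this problem for a nonparametric family of choice models. Yang and Feng (2023, 2026) then proposed Nested Elimination (NE), which counts votes and discards items that fall far behind. Their main theorem bounds the expected sample size of NE on every instance, with a residual that does not grow with the confidence.

NE takes a few lines to describe, but its analysis is long. Votes carry over from one display set to the next, so the duration of each stage depends on how the earlier stages ended. The existing proof tracks this dependence through all the stages. We show that there is no need to track it.

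### 1.1. Summary of Contributions

(i) *A Shorter Proof.* We prove Theorem 1 of Yang and Feng (2026) at full strength; see Theorem 1 below. Appendix A contains the entire proof. Its only outside tools are Wald's identity and Ville's inequality.

(ii) *A Sharper Conclusion.* The proof determines the expected stopping time of NE from both sides, up to an error exponentially small in the threshold; see Proposition 2.

(iii) *An Extension to Ranking.* Theorem 2 of Yang and Feng (2026) asserts a similar bound for Nested Partition (NP). We prove it for tie-free instances and give a three-item counterexample to the unrestricted statement. We also prove a corrected bound for all instances; see Theorem 2 and Proposition 1. None of this is needed for Theorem 1.

**Methodological Innovations.** Let $m$ be the integer threshold of NE, and give each of the $K$ items a fortune of $m/K$. In every round, the displayed items pay equal shares of a unit pot, and the chosen item takes the pot. We show that NE eliminates an item precisely when its fortune reaches zero. Every eliminated item therefore loses exactly $m/K$ over the whole run, whatever happens along the way. Taking expectations gives one linear equation per item for the expected display counts. Once exponentially rare display sets are dropped, the system is triangular, and solving it gives the hardness quantity.

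### 1.2. Literature Review

The closest work is that of Yang and Feng (2023, 2026), and we know of no proof of the theorem other than theirs. The algorithms, the hardness quantities, and the supermartingales in our error bounds are due to them. So is the principle of discarding runs with an unlikely elimination order. They note that NE with two items is the classical gambler's ruin. In their worst-case analysis, they also derive a linear system for the deterministic stage lengths that is equivalent to our system (8). What we add is the game for general $K$ and the resulting identity for the random display counts.

Our game is a biased, fixed-pot relative of the ante-one game, whose duration Ross (2011) studied with martingales. Elimination by score differences goes back at least to Levin and Robbins (1981). Azizi et al. (2021) analyze elimination rules for bandits through two-player ruin games and Wald's equation. Finally, square-root corrections caused by ties are familiar in multihypothesis sequential testing (Dragalin et al. 2000).

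## 2. Problem Setup and Preliminaries

**Preferences and Choice-Based Feedback.** The items are $[K]=\{1,\dots,K\}$, where $K\ge2$. A display set is a subset $S\subseteq[K]$ with $|S|\ge2$. A preference $f$ assigns to every display set $S$ a probability distribution $f(\cdot|S)$ with support $S$.

**Definition 1 ($p$-Separable family).** Fix $p\in(0,1)$. A preference $f$ belongs to $\mathcal M_p$ if, after a relabeling of the items,
$$f(j|S)\le p\,f(i|S)\qquad\text{for every display set } S \text{ and all } i<j \text{ in } S.$$

The analysis uses this labeling, which the company does not know. Thus item 1 is the best item.

**Problem Formulation.** In round $t$, a policy selects a display set $S_t$ based on the past and observes a choice $X_t\sim f(\cdot|S_t)$. After $\tau$ rounds it stops and returns an item $i_{\mathrm{out}}$, or a ranking. It is *$\delta$-PAC* if, for every $f\in\mathcal M_p$, it stops almost surely and errs with probability at most $\delta$.

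**Other Notation.** The score $W_t(i)$ is the number of times item $i$ is chosen in the first $t$ rounds. Let $N_S$ be the number of rounds that display $S$, and let $n_S=\mathbb E[N_S]$. Then $\mathbb E[\tau]=\sum_S n_S$. All processes are held constant after $\tau$.

Both algorithms compare integers with a threshold $M>0$, so we may replace $M$ by $m=\lceil M\rceil$. Constants in $O(\cdot)$ may depend on $f$, $K$ and $p$, but not on $m$ or $\delta$.

We use two standard facts.

**Fact 1 (Ville's inequality; Ville 1939).** If $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$, then $\mathbb P(Z_t\ge a\text{ for some }t)\le1/a$ for every $a>0$.

**Fact 2 (Wald's identity).** Given a real function $g(i,S)$, let $\bar g(S)=\sum_{i\in S}f(i|S)g(i,S)$. For every integer $T$,
$$\mathbb E\sum_{t\le\tau\wedge T}g(X_t,S_t)=\mathbb E\sum_{t\le\tau\wedge T}\bar g(S_t).$$
If $\mathbb E[\tau]<\infty$, then $\mathbb E\sum_{t\le\tau}g(X_t,S_t)=\sum_S n_S\,\bar g(S)$.

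The first identity follows by conditioning each term on the past, and the second by dominated convergence.

## 3. The Learning-to-Select (Best-Item Identification) Problem

### 3.1. The Nested Elimination Algorithm

NE starts with all items active and displays the active set in each round. After the vote, it lists the active items as $\pi(1),\pi(2),\dots$ in nonincreasing order of score. It looks for the smallest $k$, less than the number of active items, such that
$$\sum_{i=1}^kW_t(\pi(i))-kW_t(\pi(k+1))\ge M. \tag{1}$$
If there is one, only $\pi(1),\dots,\pi(k)$ stay active. When a single item remains, NE returns it.

We attach a game to this run. Each item starts with fortune $x_0(i)=m/K$. In round $t$, every item of $S_t$ pays $1/|S_t|$, and $X_t$ receives $1$. Write $x_t(i)$ for the resulting fortunes. They always sum to $m$.

**Lemma 1 (NE as a gambler's ruin).** *After every round, all fortunes are nonnegative, and the active items are exactly those with positive fortune.*

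### 3.2. Theoretical Analysis of NE

**The Hardness Quantity.** Define positive numbers $d_K,d_{K-1},\dots,d_2$ by
$$d_K=\frac1{1-Kf(K|[K])},\qquad d_j=\frac{j\sum_{k=j+1}^K\big(f(j|[k])-f(j+1|[k])\big)d_k}{1-jf(j|[j])}\quad(2\le j<K). \tag{2}$$
In the notation of Yang and Feng, $d_k=D(f,K-k+1)$. Their hardness quantity and error constant are
$$I^{\mathrm N}(f)=\frac{\log(1/p)}{d_2+\dots+d_K},\qquad \beta_K=2^{K-1}-1.$$

**Theorem 1 (Sample complexity of NE).** *Let $\delta\in(0,1)$ and*
$$M=\frac{\log(1/\delta)+\log\beta_K}{\log(1/p)}.$$
*Then NE is $\delta$-PAC. Moreover, each $f\in\mathcal M_p$ has a constant $C_f$, not depending on $\delta$, such that*
$$\left|\,\mathbb E[\tau]-\frac{\log(1/\delta)}{I^{\mathrm N}(f)}\right|\le C_f.$$

The $\delta$-PAC property and the upper bound on $\mathbb E[\tau]$ make up the theorem of Yang and Feng. Lemma 1 and Theorem 1 are proved in Appendix A.

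### 3.3. Discussion: Comparison with the Previous Proof

The earlier proof applies optional stopping between consecutive eliminations, where both endpoints of the walk are random. We apply it over the whole run, where an eliminated item's fortune goes from $m/K$ to $0$. This accounts for the first two rows of the table below.

| Task | Yang and Feng (2026) | This paper |
|---|---|---|
| Scores inherited by a stage | Backward recursion over earlier stages, changing the conditioning event at each step | Not needed |
| Stage lengths | Forward induction on conditional expectations, with accumulated errors | One unconditional identity, (6) |
| Wrong elimination order | Supermartingales with two parameters tuned for each stage and item, chained across stages | One explicit supermartingale per adjacent pair |
| Error probability | Decomposition by stage, then induction over stages | The same supermartingales, each stopped once |

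## 4. The Learning-to-Rank (Full-Ranking Identification) Problem

### 4.1. The Nested Partition Algorithm

NP starts with the block $[K]$. It displays the current block until two consecutive entries of the block's sorted score list differ by at least $M$. It splits the block there, ranks the higher-scoring part above the other, and processes the two parts recursively. Scores are never reset, and singletons are not displayed.

### 4.2. Theoretical Analysis of NP

**The Hardness Quantity.** Let $\Delta_i(S)=f(i|S)-f(i+1|S)$ if $i,i+1\in S$, and let $\Delta_i(S)=0$ otherwise. Yang and Feng define the following deterministic run. Start with gaps $g_1=\dots=g_{K-1}=0$ and the interval $[K]$. To process an interval $S=\{a,\dots,b\}$ with $a<b$, set
$$h_S=\min_{a\le i<b}\frac{1-g_i}{\Delta_i(S)}.$$
Add $h_S\Delta_i(S)$ to each $g_i$, cut $S$ after the smallest minimizing index, and process both parts.

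Let $\mathcal T_*$ be the family of the $K-1$ non-singleton intervals processed, and put $h_S=0$ for $S\notin\mathcal T_*$. The hardness quantity is
$$J^{\mathrm N}(f)=\frac{\log(1/p)}{\sum_Sh_S}.$$
No gap ever exceeds 1, so $h\ge0$. We call $f$ *tie-free* if the minimizing index is unique at every step. In that case every uncut gap stays below 1, so $h_S>0$ for all $S\in\mathcal T_*$.

**Theorem 2 (Sample complexity of NP).** *Let $\delta\in(0,1)$ and $M=\big(\log(1/\delta)+\log(K-1)\big)/\log(1/p)$. Then NP is $\delta$-PAC, and for every $f\in\mathcal M_p$,*
$$\mathbb E[\tau]=\frac{\log(1/\delta)}{J^{\mathrm N}(f)}+O\Big(1+\sqrt{\log(1/\delta)}\Big).$$
*If $f$ is tie-free, the residual is $O(1)$.*

The square root cannot be removed in general.

**Proposition 1 (Effect of a tie).** *Let $K=3$ and $p=2/3$. Let $f(\cdot|[3])=(\frac12,\frac13,\frac16)$, and let the better item of each pair be chosen with probability $\frac35$. Then $f\in\mathcal M_p$, and there is $c>0$ such that NP, with the threshold of Theorem 2, satisfies*
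$$\mathbb E[\tau]\ge\frac{\log(1/\delta)}{J^{\mathrm N}(f)}+c\sqrt{\log(1/\delta)}$$
*for all sufficiently small $\delta$.*

Both results are proved in Appendix B.

**Remark 1.** Theorem 2 of Yang and Feng (2026) states a bounded residual for every $f$. Its proof asserts that NP follows $\mathcal T_*$ except with exponentially small probability. This fails in the example above, where either of two gaps may reach the threshold first. Their error guarantee and leading coefficient are unaffected. ⋄

## 5. Conclusions and Future Work

The recursion behind $I^{\mathrm N}(f)$ expresses one fact: each inferior item must lose its initial fortune. This fact gives the sample complexity of NE without any analysis of intermediate hitting distributions. The constant $\beta_K$ still comes from a union bound over sets of survivors. It would be interesting to know whether the game yields an error bound with a constant polynomial in $K$.

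## Appendix A. Analysis of Nested Elimination

### A.1. Preliminaries

*Proof of Lemma 1.* The claim holds initially. Suppose it holds before a round that displays $S$. The items of $S$ have all made the same payments, so their fortunes differ from their scores by a common constant. These fortunes sum to $m$. Hence, for $j\in S$,
$$|S|\,x(j)=m-\sum_{i\in S}\big(W(i)-W(j)\big)$$
is a positive integer. Thus $x(j)\ge1/|S|$, and all fortunes remain nonnegative after the round.

After the round, the left side of (1) equals $\sum_{i\le k}x(\pi(i))-k\,x(\pi(k+1))$. If $x(\pi(k+1))>0$, this is less than $m$. If $x(\pi(k+1))=0$, the first $k$ items hold all the money, and it equals $m$. So NE removes exactly the items whose fortune is zero. ∎

The next lemma holds for any policy. For $i<K$, let $L_t(i)$ count those of the first $t$ rounds that display both $i$ and $i+1$. Let $G_t(i)$ be the number of votes for $i$ minus the number for $i+1$ in those rounds. Define
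$$\mathcal B=\{L_t(i)\ge m\text{ and }G_t(i)\le0\text{ for some }i,t\},\qquad \rho=1-(1-\sqrt p)^2\min_{S,\ i\in S}f(i|S)\in(0,1).$$

**Lemma 2 (Late inversions are rare).** $\mathbb P(\mathcal B)\le(K-1)\rho^m$.

*Proof.* In a round that displays $S\ni i,i+1$, the quantity $p^{G_t(i)/2}$ is multiplied by a factor with conditional mean
$$1-(1-p^{1/2})f(i|S)+(p^{-1/2}-1)f(i+1|S)\le1-(1-\sqrt p)^2f(i|S)\le\rho.$$
In other rounds it does not change. So $p^{G_t(i)/2}\rho^{-L_t(i)}$ is a nonnegative supermartingale starting at 1. On $\mathcal B$, it is at least $\rho^{-m}$ for some $i$ and $t$. Apply Fact 1 and sum over $i$. ∎

### A.2. Proof of Theorem 1

The theorem follows from two propositions, valid for all $f\in\mathcal M_p$ and $m\ge1$.

**Proposition 2 (Expected stopping time of NE).** $\mathbb E[\tau]=m(d_2+\dots+d_K)+O(m\rho^m)$.

**Proposition 3 (Error probability of NE).** $\mathbb P(i_{\mathrm{out}}\ne1)\le\beta_Kp^m$.

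*Proof of Theorem 1.* By Proposition 2, NE stops almost surely. By Proposition 3, it errs with probability at most $\beta_Kp^M=\delta$. Since $m\rho^m$ is bounded, the remainder in Proposition 2 is at most some constant $c_f$ in absolute value. As $M\le m<M+1$, the theorem holds with $C_f=\log(\beta_K/p)/I^{\mathrm N}(f)+c_f$. ∎

### A.3. Proof of Proposition 2

In a round that displays $S$, an item $j\in S$ has expected net loss $1/|S|-f(j|S)$.

**Step 1 (Time spent on one set).** Fix $S$ and let $w=\max S$, so that $f(w|S)<1/|S|$. The rounds that display $S$ are consecutive, and fortunes lie in $[0,m]$. Up to any time $T$, the net loss of $w$ in those rounds is therefore at most $m\mathbf 1\{S\text{ is displayed}\}$. Applying Fact 2 and letting $T\to\infty$ gives
$$n_S\Big(\frac1{|S|}-f(w|S)\Big)\le m\,\mathbb P(S\text{ is displayed}). \tag{3}$$
In particular, $\mathbb E[\tau]<\infty$.

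**Step 2 (Only the sets $[k]$ matter).** Suppose some active set, possibly the final singleton, is not of the form $[k]$. Then some item $i$ is eliminated in a round $t$ that item $i+1$ survives. Both were displayed in all $t$ rounds, and $W_t(i)\le W_t(i+1)$. Also $t\ge m$, because the left side of (1) is at most $t$. So $\mathcal B$ occurs. Lemma 2 and (3) now give
$$\mathbb P(i_{\mathrm{out}}\ne1)=O(\rho^m), \tag{4}$$
$$n_S=O(m\rho^m)\quad\text{for }S\notin\{[2],\dots,[K]\}. \tag{5}$$

**Step 3 (Balancing the losses).** By Lemma 1, the total net loss of item $j$ is $m/K-m\mathbf 1\{i_{\mathrm{out}}=j\}$. Fact 2 gives
$$\sum_{S\ni j}n_S\Big(\frac1{|S|}-f(j|S)\Big)=\frac mK-m\,\mathbb P(i_{\mathrm{out}}=j). \tag{6}$$
By (4) and (5),
$$\sum_{k=j}^Kn_{[k]}\Big(\frac1k-f(j|[k])\Big)=\frac mK+O(m\rho^m),\qquad j=2,\dots,K. \tag{7}$$
The numbers $d_k$ satisfy
$$\sum_{k=j}^Kd_k\Big(\frac1k-f(j|[k])\Big)=\frac1K,\qquad j=2,\dots,K. \tag{8}$$
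Indeed, equation $K$ of (8) is the definition of $d_K$ in (2), and equation $j$ minus equation $j+1$ is the definition of $d_j$.

Systems (7) and (8) have the same coefficient matrix. It is triangular, has a positive diagonal, and does not depend on $m$. Hence $n_{[k]}=md_k+O(m\rho^m)$. Summing over $k$ and adding (5) completes the proof. ∎

### A.4. Proof of Proposition 3

For each nonempty $A\subseteq\{2,\dots,K\}$, consider
$$Z_t^A=p^{-\sum_{i\in A}(W_t(i)-W_t(1))},$$
stopped at the end of the first round in which a member of $A\cup\{1\}$ is eliminated. Until then, each display set $S$ contains $A\cup\{1\}$, and $Z^A$ is multiplied by a factor with conditional mean
$$1+(p^{-1}-1)\sum_{i\in A}f(i|S)-(1-p^{|A|})f(1|S).$$
This is at most 1, because separability gives $\sum_{i\in A}f(i|S)\le(p+\dots+p^{|A|})f(1|S)$. So $Z^A$ is a nonnegative supermartingale starting at 1.

Suppose item 1 is eliminated in round $t$, and let $A$ be the set of survivors of that round. By Lemma 1,
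$$\sum_{i\in A}\big(W_t(i)-W_t(1)\big)=\sum_{i\in A}\big(x_t(i)-x_t(1)\big)=m,$$
so $Z_t^A=p^{-m}$. Fact 1 and a union bound over the $\beta_K$ choices of $A$ complete the proof. ∎

## Appendix B. Analysis of Nested Partition

### B.1. Preliminaries

**No Overshoot.** Before each round, consecutive sorted scores within any block differ by at most $m-1$. To see this, note that a vote raises one entry of the sorted list by 1, so it increases at most one consecutive difference. A split thus occurs at a unique place, with difference exactly $m$, and it restores the property. In particular, scores within a block never differ by more than $Km$, even at the moment of a split.

Over the consecutive rounds that display $S$, the difference $W(\min S)-W(\max S)$ has positive drift and changes by at most $2Km$. The argument for (3) gives
$$n_S=O(m)\,\mathbb P(S\text{ is displayed}),\qquad\text{and hence}\qquad\mathbb E[\tau]=O(m). \tag{9}$$

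**Trees.** A *tree* is a family of $K-1$ non-singleton intervals obtained by recursively cutting $[K]$ in two until only singletons remain. Any two of its members are nested or disjoint.

For a tree $\mathcal T$, let $\Lambda_{\mathcal T}=(\Delta_i(S))_{i<K,\,S\in\mathcal T}$. Match each interval with the index at which it is cut, and list parents before children. This makes $\Lambda_{\mathcal T}$ triangular with a positive diagonal, so it is invertible. We extend vectors indexed by a tree by zero to all display sets. Every gap of the deterministic run ends at 1, so $\Lambda_{\mathcal T_*}h=\mathbf 1$.

**Lemma 3.** *If $\mathcal T$ is a tree and $z=\Lambda_{\mathcal T}^{-1}\mathbf 1$ is nonnegative, then $z=h$.*

*Proof.* Let $\mathcal U=\{S:z_S>h_S\}\subseteq\mathcal T$ and $\mathcal V=\{S:h_S>z_S\}\subseteq\mathcal T_*$. For every $i$ we have $\sum_S(z_S-h_S)\Delta_i(S)=0$. So a pair $\{i,i+1\}$ lies in a member of $\mathcal U$ if and only if it lies in a member of $\mathcal V$.

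Suppose $z\ne h$, and take a largest $S\in\mathcal U\cup\mathcal V$. By symmetry, assume $S\in\mathcal U$. Every adjacent pair in $S$ lies in a maximal member of $\mathcal V$. These maximal members are disjoint, while consecutive pairs share an item. So a single member of $\mathcal V$ contains $S$. It equals $S$ by the choice of $S$, which contradicts $\mathcal U\cap\mathcal V=\emptyset$. ∎

### B.2. Proof of Theorem 2

**Step 1 (Error probability).** This step follows Yang and Feng. Until $i$ and $i+1$ are separated, $G_t(i)=W_t(i)-W_t(i+1)$, and afterwards $G_t(i)$ is constant. The process $p^{G_t(i)}$ is a supermartingale, since $(p^{-1}-1)f(i+1|S)\le(1-p)f(i|S)$ whenever $i,i+1\in S$. A wrong output ranks some $i+1$ above $i$, so $G_t(i)\le-m$ at their separation. By Fact 1, the error probability is at most $(K-1)p^m\le\delta$. Together with (9), this shows that NP is $\delta$-PAC.

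**Step 2 (Balancing the gaps).** The first split takes at least $m$ rounds, all displaying $[K]$. Outside $\mathcal B$, therefore, an interval has strictly decreasing scores when it is split. It is cut between some $i$ and $i+1$, with $G_t(i)=m$. By induction, outside $\mathcal B$ the displayed sets form a tree and $G_\tau(i)=m$ for all $i$. Since $|G_\tau(i)|\le Km$ always, Fact 2 and Lemma 2 give
$$\sum_Sn_S\Delta_i(S)=m+O(m\rho^m),\qquad i=1,\dots,K-1. \tag{10}$$

Let $\xi_i=G_\tau(i)-\sum_SN_S\Delta_i(S)$. This is the terminal value of a martingale that starts at 0 and whose increments have conditional variance at most 1. Thus $\mathbb E\|\xi\|^2\le K\,\mathbb E[\tau]=O(m)$. Outside $\mathcal B$, if $\mathcal T$ is the realized tree, the vector $N=(N_S)$ satisfies
$$N=\Lambda_{\mathcal T}^{-1}(m\mathbf 1-\xi). \tag{11}$$
If $\Lambda_{\mathcal T}^{-1}\mathbf 1\ne h$, this vector has a negative entry by Lemma 3. But $N\ge0$, and there are finitely many trees. So there is $\varepsilon>0$, depending only on $f$, such that outside $\mathcal B$,
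$$\Lambda_{\mathcal T}^{-1}\mathbf 1=h\quad\text{or}\quad\|\xi\|\ge\varepsilon m. \tag{12}$$

**Step 3 (General instances).** Outside $\mathcal B$, either case of (12), inserted in (11), gives $|\tau-m\sum_Sh_S|=O(\|\xi\|)$.

On $\mathcal B$, each interval $S$ has $N_S\le(G_\tau(i)-\xi_i)/\Delta_i(S)=O(m+\|\xi\|)$, where $i=\min S$. Sets that are not intervals are displayed only on $\mathcal B$, so they have $n_S=O(m\rho^m)$ by (9). Altogether,
$$\mathbb E\Big|\tau-m\sum_Sh_S\Big|=O\big(\mathbb E\|\xi\|+m\rho^m\big)=O(\sqrt m).$$

**Step 4 (Tie-free instances).** Now $h$ is positive on all of $\mathcal T_*$, so the first case of (12) forces $\mathcal T=\mathcal T_*$. By Chebyshev's inequality, a set outside $\mathcal T_*$ is displayed with probability at most
$$\mathbb P(\mathcal B)+\mathbb P(\|\xi\|\ge\varepsilon m)=O(1/m).$$
By (9), such sets have $n_S=O(1)$. Inverting $\Lambda_{\mathcal T_*}$ in (10) then gives $\mathbb E[\tau]=m\sum_Sh_S+O(1)$.

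Substituting $m=\log(1/\delta)/\log(1/p)+O(1)$ in Steps 3 and 4 completes the proof. ∎

### B.3. Proof of Proposition 1

In each display set, the ratios of consecutive choice probabilities are $2/3$ or $1/2$, so $f\in\mathcal M_{2/3}$. Since $\Delta_1([3])=\Delta_2([3])=1/6$, both deterministic gaps reach 1 at time 6. Hence $\sum_Sh_S=6$.

Let $m\to\infty$, and put $\nu=n_{\{1,2\}}+n_{\{2,3\}}$. Adding the two equations in (10) gives $n_{[3]}/3+\nu/5=2m+o(1)$. Also $n_{\{1,3\}}=o(1)$, as $\{1,3\}$ is not an interval. Therefore
$$\mathbb E[\tau]=6m+\tfrac25\nu+o(1). \tag{13}$$

Let $\theta\ge m$ be the time of the first split, and let $U_t=G_t(1)-G_t(2)$. Outside $\mathcal B$, the two gaps at time $\theta$ are $m$ and $m-|U_\theta|$ in some order, and both end at $m$. Their sum thus gains exactly $|U_\theta|$ after time $\theta$. By Fact 2, its expected gain is $\nu/5$. Both the gain and $|U_\theta|$ are always $O(m)$, so
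$$\nu/5=\mathbb E|U_\theta|+o(1).$$

Up to time $\theta$, the walk $U$ has steps $+1$ and $-2$ with probabilities $2/3$ and $1/3$. These steps have mean 0 and variance 2. So $U_{t\wedge\theta}$ is a bounded martingale, and Jensen's inequality gives $\mathbb E|U_\theta|\ge\mathbb E|U_m|$. The central limit theorem, with uniform integrability from the second moment, gives $\mathbb E|U_m|\sim2\sqrt{m/\pi}$. By (13),
$$\mathbb E[\tau]\ge6m+\big(4/\sqrt\pi-o(1)\big)\sqrt m.$$
The claim follows because $m\ge\log(1/\delta)/\log(1/p)$ and $J^{\mathrm N}(f)=\log(1/p)/6$. ∎
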